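# A Sharp SNR Threshold for Blind Multi-Coset Sampling of Randomly Placed Bands

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the signal-to-noise ratio (SNR) that blind sub-Nyquist sampling needs at each rate above the Landau rate. A real signal with arbitrary waveforms occupies $N$ randomly chosen slots out of $M$, each of width $B$. It is sampled pointwise and non-adaptively at a rate $R>2NB$. For fixed $N$ and $R/B$, and $M\to\infty$, the threshold on the SNR of the weakest band is**

$$\log \mathrm{SNR}=(2+o(1))\sqrt{\log M\cdot\log\frac{R}{R-2NB}}.$$

**Above it, a multi-coset sampler with random delays and $\Theta(\sqrt{\log M})$ channels finds all bands with high probability and reconstructs with noise gain $\exp(o(\sqrt{\log M}))$. Below it, no sampling set and no decoder achieve such a gain with high probability. Our decoder is an exhaustive search.**

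***Index Terms*—Multi-coset sampling, Landau rate, multiple measurement vectors, threshold effect, logarithmic potential.**

## I. Introduction

A multi-band signal with known spectral support can be sampled at the Landau rate, which is the measure of that support [2]. If the support is unknown, one sampler that serves all signals needs twice this rate [3]. Under a rank condition and without noise, the Landau rate can still be approached [4].

Much work on the multi-coset sampler (MCS) aims at these minimal rates [1], [5]. Xiao, Wang and Lin [1] let each band fill several consecutive rows of a multiple measurement vectors (MMV) model, so that the support is fixed by its boundaries. They prove stability under a restricted isometry assumption, and they simulate detection against sampling rate and SNR. The sequel [6] uses mixers that are retuned once the bands are located. These works leave a basic question open: *which pairs of rate and SNR permit blind recovery at all?*

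Information-theoretic limits are known for Gaussian or unrestricted linear measurements [7], [8]. For point samples, trade-offs between density and stability are known when the spectrum is given [9], [10]. The closest blind result is due to Cevher et al. [11]. Using signals concentrated in time, they show that non-adaptive block-sparse Fourier sampling at constant SNR costs an extra logarithmic factor. To our knowledge, no exact trade-off between rate and SNR was known for blind pointwise sampling.

We find it for a fixed number of randomly placed bands. If $\log\mathrm{SNR}=2s\sqrt{\log M}$ and $M\to\infty$, the critical rate for recovery with noise gain $\exp(o(\sqrt{\log M}))$ is

$$R^*=\frac{2NB}{1-e^{-s^2}}, \tag{1}$$

where $2NB$ is the Landau rate of a real signal. Thus every rate above the Landau rate works at an SNR smaller than any power of $M$, and nothing special happens at twice that rate. This does not contradict [3], because our guarantee holds for each signal with high probability. The proof has three ideas.

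- **Hard waveforms:** The samples of a short pulse must describe both its carrier and its shape. Products of Dolph–Chebyshev windows [12] give the family for which this is hardest.
- **A matching density:** We count competing waveforms by interpolating them at nodes drawn from an explicit density. The density comes from a constrained energy problem of the type studied in [13]. The count is combined with small-ball estimates, as in [14].
- **Phase randomization:** Fourier columns are strongly dependent when their frequencies satisfy integer relations. We screen candidates with a randomization test [15]. Dependent competitors also arise for linear codes on multiple-access channels [16].

## II. Preliminaries

Write $\mathrm e(t)=e^{\mathrm j2\pi t}$, $\mathbb T=\mathbb R/\mathbb Z$ and $\ell=\log M$. Logarithms are natural. We normalize $B=1$ and put

$$R=2N\rho,\qquad \Lambda_\rho=\log\frac{\rho}{\rho-1},\qquad s_r(\theta)=\sqrt{(r^2-\pi^2\theta^2)_+}.$$

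Note that $\int s_r=r^2/2$. A signal has the form

$$x=\sum_{j=1}^N x_j,\qquad x_j(t)=\operatorname{Re}[\mathrm e(a_jt)b_j(t)].$$

Its *active set* $\mathcal A=\{a_1,\dots,a_N\}$ consists of $N$ distinct slots in $\{0,\dots,M-1\}$. Its *waveforms* $b_j\in L^2(\mathbb R)$ are nonzero and have spectrum in $[0,1]$.

A *scheme of rate $R$* consists of sampling times $(t_n)$ of upper Beurling density at most $R$, and a decoder. It may be random, independently of the signal. The decoder knows the times and receives $x(t_n)+w_n$, where the real noise has norm $\|w\|^2=R^{-1}\sum w_n^2$.

We now describe the MCS. Fix an integer $D$, so that each slot fills $D$ consecutive rows of the MMV model. Channel $n$ samples at the times $(k+\theta_n)D$, $k\in\mathbb Z$, where $\theta_n\in[0,1)$ is real. Map its output $y_n[k]$ to

$$\mathsf y_n(\xi)=D\,\mathrm e(\theta_n/2-\xi D\theta_n)\sum_k y_n[k]\,\mathrm e(-\xi kD),\qquad \xi\in[0,1/D].$$

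On $L^2[0,1/D]$ use the conjugation $v^*(\xi)=\overline{v(1/D-\xi)}$. Put $\operatorname{Re}v=(v+v^*)/2$ and $\mathcal H=\{v:v=v^*\}$. Poisson summation gives $\mathsf y_n=F(\theta_n)+\mathsf w_n\in\mathcal H$, where

$$F(\theta)=\sum_{j=1}^N\operatorname{Re}[\mathrm e(\alpha(a_j)\theta)\,g_j(\theta)],\qquad \alpha(a)=aD+\tfrac12, \tag{2}$$

and $g_j(\theta)=2\sum_{k=0}^{D-1}\hat x(\cdot+a_j+k/D)\,\mathrm e(k\theta)$.

Let $\mathcal P$ denote the polynomials in $\mathrm e(\theta)$ of degree less than $D$, with the Euclidean norm of their coefficients. We call them *scalar* when the coefficients are complex numbers. By Parseval's identity,

$$\|F\|_{L^2[0,1]}=\|x\|,\qquad \|g_j\|=\sqrt2\,\|x_j\|,\qquad \sum_n\|\mathsf w_n\|^2=RD\|w\|^2 .$$

Recovering $x$ is therefore equivalent to recovering $F$.

## III. The SNR Threshold

**Definition 1.** *A realization of a scheme $(S,\kappa)$-recovers $x$ if its output is within $\kappa\|w\|$ of $x$ for every noise $w$ with $\min_j\|x_j\|^2\ge S\|w\|^2$.*

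The noise may depend on both the signal and the sampling times. Put

$$S^*=\exp\big(2\sqrt{\ell\Lambda_\rho}\big).$$

Theorem 1 shows that this SNR is necessary. Theorem 2 in Section IV shows that it is sufficient.

**Theorem 1.** *Fix $N\ge1$, $\rho>1$ and $\epsilon\in(0,1)$. There is $\gamma>0$ such that, for large $M$ and every scheme of rate $R$, some fixed waveforms have the following property. With a uniformly random active set, the scheme fails to $((S^*)^{1-\epsilon},e^{\gamma\sqrt\ell})$-recover the signal with probability at least $\gamma$. If the sampling times are deterministic, this probability can be made $1-o(1)$.*

*Proof.* We construct more well-separated signals than there are rounded sample sequences. Let $c>0$ be small, and let $o_c(1)$ denote terms that vanish when first $M\to\infty$ and then $c\to0$. Put $K=e^{2\gamma\sqrt\ell}$ and

$$J=\lceil 1/c\rceil,\quad P=\frac{1-\epsilon/2}{c}\sqrt{\frac{\ell}{\Lambda_\rho}},\quad d=\Big\lfloor\frac{(1-\sqrt c)P}{J}\Big\rfloor,\quad r_k=\frac{c}{\rho-1+k/J}.$$

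*Step 1: polynomials.* Let $T_d$ be the Chebyshev polynomial. For $0\le i\le J$ define

$$\Pi_i(\theta)=\prod_{k=1}^i \mathrm e(d\theta/2)\,T_d(\cosh r_k\cos\pi\theta).$$

This is a polynomial in $\mathrm e(\theta)$ of degree $id$, with leading coefficient $\lambda_i=2^{-i}\prod_{k\le i}\cosh^d r_k$.

For $|y|\le\pi/2$ we have $\cosh r\cos y\le\cosh\sqrt{(r^2-y^2)_+}$, because $\cos y\le e^{-y^2/2}$ and $t\mapsto\log\cosh\sqrt t$ has slope at most $1/2$. Hence $|\Pi_i|\le e^{u}$ on $[-\frac12,\frac12]$, where $u=d\sum_{k=1}^Js_{r_k}$. For small $c$, the function $u$ is supported in $[-\frac14,\frac14]$. Riemann sums give

$$u(0)=cP(\Lambda_\rho+o_c(1)),\qquad P\int u\le\frac{c^2P^2}{2\rho(\rho-1)}. \tag{3}$$

Let $\mathcal G$ consist of all polynomials

$$q=\Pi_J+\sum_{i=0}^{J-1}\sum_{k=0}^{d-1}\xi_{ik}\,\mathrm e(k\theta)\Pi_i,\qquad \xi_{ik}\in\frac K{\lambda_i}(\mathbb Z+\mathrm j\mathbb Z),\quad|\xi_{ik}|\le\frac1{2Jd}.$$

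They satisfy $|q|\le2e^u$ on $[-\frac12,\frac12]$ and $|q(0)|\ge2^{-J-1}e^{u(0)}$. The terms of the sum have distinct degrees, so the difference of two members has leading coefficient of modulus at least $K$.

Each $\xi_{ik}$ has at least $(\lambda_i/(4JdK))^2$ values. Since $\int_{\rho-1}^\rho(\rho-\tau)\tau^{-2}d\tau=\frac1{\rho-1}-\Lambda_\rho$, we obtain

$$\log|\mathcal G|\ge c^2P^2\Big(\frac1{\rho-1}-\Lambda_\rho-o_c(1)\Big)-2P\log K. \tag{4}$$

*Step 2: waveforms.* Let $L=\lfloor\sqrt cP/16\rfloor$ and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. Convolve $\mathbf 1_{[-5P/8,5P/8]}$ with the probability density proportional to $\operatorname{sinc}^{2L}(\sqrt c\,t/(2L))$. The result $\psi$ has spectrum in $[-\sqrt c/2,\sqrt c/2]$ and satisfies $0\le\psi\le1$.

The sinc factor has modulus at most $P/(8\pi|t|)$. So for large $P$ we have $\psi\ge\frac12$ on $|t|\le P/2$, and $\psi\le e^{-\sqrt cP/10}(P/t)^2$ on $|t|\ge3P/4$.

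Use the waveforms $\psi(t)\mathrm e(\sqrt c\,t/2)q(t/P)$ with $q\in\mathcal G$, all delayed by a common $t_0$. Their spectra lie in $[0,1]$. This gives $\binom MN|\mathcal G|^N$ signals. Since $\|b_j\|\ge\|b_j\|_\infty$, they satisfy

$$\log\|x_j\|\ge(1-\epsilon/2-o_c(1))\sqrt{\ell\Lambda_\rho}. \tag{5}$$

For small $\gamma$, they are pairwise at least $K$ apart. For small $c$, they obey $|x(t)|\le G(t-t_0)$, where $G(t)=2Ne^{u(t/P)}$ on $|t|\le3P/4$ and $G(t)=2N(P/t)^2$ elsewhere. The function $\Psi=\log(1+4G)$ has $\int\Psi\le P\int u+O(P)$.

*Step 3: counting.* Call $t_0$ *good* if $\sum_n\Psi(t_n-t_0)\le(1+c)R\int\Psi$. As $T\to\infty$, the mean of this sum over $t_0\in[0,T]$ has upper limit at most $R\int\Psi$. By Markov's inequality and Fatou's lemma, there is a $T$ for which a uniform $t_0\in[0,T]$ is good with probability at least $c/3$.

Fix a realization of the scheme and a good $t_0$. Let the noise round every sample to a nearest integer. Then $R\|w\|^2\le\sum_n\Psi(t_n-t_0)=O(\ell)$, so by (5) the SNR exceeds $(S^*)^{1-\epsilon}$. By (3), the number of possible rounded sequences is at most

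$$\prod_n\big(1+4G(t_n-t_0)\big)\le\exp\Big(Nc^2P^2\Big(\frac1{\rho-1}+o_c(1)\Big)\Big).$$

Because $K>2e^{\gamma\sqrt\ell}\|w\|$, at most one signal is recovered per sequence. By (4), the recovered fraction is at most

$$\exp\big(-N\ell\,[1-(1-\epsilon/2)^2-o_c(1)]+2NP\log K\big).$$

This tends to zero if we take $c$ small and then $\gamma<c/4$ small. Averaging over $t_0$ and the polynomials yields fixed waveforms as claimed. For deterministic times, choose a good $t_0$ at the outset. ∎

## IV. The Phase-Randomized Search Algorithm

Fix $N$, $\rho$ and $\epsilon$. Choose $\sigma\in(1,\rho)$ close to $\rho$. Then choose $c\in(0,\sigma-1)$ with $\sigma':=\sigma+c^2/(\sigma-1)<\rho$, and a small $\gamma>0$. Set

$$D=\Big\lceil c^{-1}\sqrt{(1+2\gamma)\ell/\Lambda_\sigma}\Big\rceil,\qquad h=cD\Lambda_\sigma,\qquad \Delta=e^{\gamma h},\qquad \beta=e^{-h}\Delta^{-9},$$

$$Q=\lceil\Delta/\beta\rceil,\qquad Q_1=(NQ)^{N+1},\qquad \delta=M^{-N(1+\gamma)}.$$

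We make these choices so that, for large $M$,

$$\beta^{-2}\le(S^*)^{1+\epsilon},\qquad \Delta\sqrt{RD}\le e^{\epsilon\sqrt\ell}. \tag{6}$$

Implied constants depend only on $N,\rho,\epsilon$. The symbol $\lesssim$ hides factors $D^{O(1)}$, which are smaller than any fixed power of $\Delta$. Note that $e^{O(D\log D)}=M^{o(1)}$.

The sampler has $p=\lceil2ND\sigma'\rceil$ *main* channels, with $\theta_n$ uniform on $I_n=[\frac{n-1}p,\frac np)$. It also has $p'=\lfloor RD\rfloor-p$ *check* channels, with $\theta_i'$ uniform on $[\frac{i-1}{p'},\frac i{p'})$. All delays are independent, and the rate is at most $R$.

Write $\mathbf AF=(F(\theta_n))_{n\le p}$, and let $\mathbf y$ be the vector of main outputs. For a set $\mathcal S$ of slots, let $\mathcal V_{\mathcal S}$ be the space of functions (2) that use only these slots. Call $\mathcal S$ *well conditioned* if $\|F\|\le\Delta\|\mathbf AF\|$ on $\mathcal V_{\mathcal S}$. In that case $\hat F_{\mathcal S}\in\mathcal V_{\mathcal S}$ denotes the least-squares fit to $\mathbf y$.

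To treat the carrier phases as free variables, take $\theta\in\mathbb T^p$, $z\in\mathbb T^{p\times N}$ and $g\in\mathcal P^N$, and define

$$(\mathbf S(\theta,z)g)_n=\sum_j\operatorname{Re}[\mathrm e(z_{nj})g_j(\theta_n)],$$

$$\operatorname{mis}(\mathbf r;\theta,z)=\inf_{g'\in\mathcal P^N}\big(\|\mathbf r-\mathbf S(\theta,z)g'\|+\beta\|g'\|\big).$$

This misfit is a seminorm in $\mathbf r$. A tuple $a$ of slots has phases $z^a_{nj}=\alpha(a_j)\theta_n$. For $\phi\in\mathbb Z^N$ and $\omega\in\mathbb T^p$, let $z+\omega\phi$ have entries $z_{nj}+\omega_n\phi_j$. Below, $\omega$ is always uniform.

Algorithm 1 finds one band per round. It lists a candidate only if the candidate fits the data and random rotations of its phases rarely do.

> **Algorithm 1: Phase-Randomized Search**
>
> **Input:** the delays, the main outputs $\mathbf y$ and the check outputs $\mathsf y_i'$.
> **Initialize:** the empty ordered set $\mathcal C$.
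>
> **For** $k=0,\dots,N-1$:
>
> 1. **Update** $\mathbf r=\mathbf y-\mathbf A\hat F_{\mathcal C}$. Let $t$ be the largest integer power of $2$ not exceeding $\beta\Delta^3\|\mathbf r\|$.
> 2. **Select** the list $\mathcal L$ of entries $a'_{k+1}$ of all $N$-tuples $a'$ that begin with $\mathcal C$ and pass two tests.
>    - (T1) $\operatorname{mis}(\mathbf r;\theta,z^{a'})\le t$.
>    - (T2) $\Pr_\omega\{\operatorname{mis}(\mathbf r;\theta,z^{a'}+\omega\phi)\le8t\}\le\delta$ for every $\phi\in\mathbb Z^N$ with $\|\phi\|_\infty\le Q_1$ and $\phi_1=\dots=\phi_k=0\ne\phi_{k+1}$.
> 3. **Prune:** among well conditioned $\mathcal S$ with $\mathcal C\subseteq\mathcal S\subseteq\mathcal C\cup\mathcal L$ and $|\mathcal S|\le N$, choose one minimizing $\max_i\|\mathsf y_i'-\hat F_{\mathcal S}(\theta_i')\|$.
> 4. **Append** to $\mathcal C$ the slot outside $\mathcal C$ in which $\hat F_{\mathcal S}$ has the largest norm.
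>
> **Output:** $\mathcal C$ and $\hat F_{\mathcal C}$, or zero if some step is undefined.

A *short relation* among real numbers is a vanishing integer combination whose coefficients are at most $Q$ in modulus. Call $\mathcal A$ *generic* if $1,\alpha(a_1),\dots,\alpha(a_N)$ have no nontrivial short relation. There are $M^{o(1)}$ possible relations, and each holds for a fraction $O(1/M)$ of the active sets. So all but a fraction $M^{-1+o(1)}$ of the active sets are generic.

**Theorem 2.** *Fix $N\ge1$, $\rho>1$ and $\epsilon>0$, and let $M\to\infty$. Let $x$ be any signal with a generic active set, chosen independently of the delays. With probability $1-o(1)$, uniformly in $x$, the above MCS and Algorithm 1 $((S^*)^{1+\epsilon},e^{\epsilon\sqrt\ell})$-recover $x$. For every noise allowed by Definition 1, they also return the active set exactly.*

No rank condition or bound on the dynamic range is needed, and the decoder does not know the noise level.

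We use five lemmas, proved in the Supplementary. Define the logarithmic energy of a density $\mu$ on $\mathbb T$ by

$$\mathcal E(\mu)=-\iint\log|2\sin\pi(\theta-\theta')|\,\mu(\theta)\mu(\theta')\,d\theta\,d\theta'=\sum_{k\ne0}\frac{|\hat\mu(k)|^2}{2|k|}.$$

Call $\theta\in\mathbb T^p$ *regular* if each $\theta_n$ is within $p^{-2}$ of $I_n$ and all mutual distances are at least $p^{-3}$. With probability $1-o(1)$, the main delays are $2p^{-3}$-separated. They then stay regular when each is moved by at most $1/Q$.

**Lemma 1.** *There is a continuous probability density $\varphi\le\sigma'$ on $\mathbb T$, depending only on $\sigma$ and $c$, such that for every scalar $g\in\mathcal P$ the function $v=\frac12\log(1+|g|^2)$ satisfies*

$$2D\int(\sigma'-\varphi)v-D^2\mathcal E(\varphi)\ge2cD\,v(0)-c^2D^2\Lambda_\sigma.$$

**Lemma 2.** *Let $\theta$ be regular. Let $0\le\mu\le p/(2N)$ with $\int\mu=D$, and put $\pi_n=\int_{I_n}\mu$. Fix $\phi\in\mathbb Z^N$, a number $W$, and a scalar $g\in\mathcal P^N$ with $\|g\|\le1/\beta$. For scalar $g'$, let $m_n(g')$ be the largest of*

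- *the number $1$;*
- *$|g_j(\theta_n)|$ and $|g_j'(\theta_n)|$ for all $j$ with $\phi_j\neq0$;*
- *$|g_j(\theta_n)-g'_j(\theta_n)|$ for all $j$ with $\phi_j=0$.*

*For independent uniform $z$ and $\omega$, the probability that some $g'$ with $\|g'\|\le1/\beta$ satisfies both*

$$\|\mathbf S(\theta,z)g-\mathbf S(\theta,z+\omega\phi)g'\|\le1\quad\text{and}\quad\sum_n(1-2N\pi_n)\log m_n(g')\ge W$$

*is at most $\exp(-W+N\mathcal E(\mu)+O(D\log D))$.*

**Lemma 3.** *Let $\alpha_0,\dots,\alpha_r\in\frac12\mathbb Z$ with $r\le2N$, and let $Z=(\alpha_i\theta_n \bmod 1)_{n,i}$. There is a random array $\tilde Z$ with i.i.d. rows such that:*

1. *The Fourier coefficients of the law of a row vanish except at short relations among the $\alpha_i$.*
2. *If $\Omega'$ contains the closed $1/Q$-neighborhood of $\Omega$ in the maximum norm, then $\Pr\{Z\in\Omega\}\le e^{O(D\log D)}\Pr\{\tilde Z\in\Omega'\}$.*

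**Lemma 4.** *A generic active set is well conditioned with probability $1-o(1)$.*

**Lemma 5.** *There is $c_1>0$ such that every fixed $F\in\mathcal V_{\mathcal S}$ with $|\mathcal S|\le2N$ satisfies*

$$\Pr\{\|F\|>\Delta\max_i\|F(\theta_i')\|\}\le e^{-c_1D\log D}.$$

*Proof of Theorem 2.* By Lemma 4, we may assume that $\mathcal A$ is well conditioned. We show that every round appends an active slot.

Suppose that $\mathcal C=(a_1,\dots,a_k)$, and let $m=\max_{j>k}\|x_j\|$. By (6), the noise $\eta=\sqrt{RD}\|w\|$ satisfies $\eta\lesssim\beta m$. Let $g$ be the true tuple of polynomials with its first $k$ entries set to zero.

*Step 1: removing the noise.* The residual is $\mathbf r=\mathbf S(\theta,z^a)g+\mathbf AG+\mathsf w$, with $G\in\mathcal V_{\mathcal C}$ and $\|G\|\lesssim\Delta m$. Moreover $m/\Delta-\eta\le\|\mathbf r\|\lesssim m$. Hence

$$\beta\Delta^2m/4\le t\le\beta\Delta^4m. \tag{7}$$

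Only $O(D)$ combinations of $k$, $t$ and an ordering of $\mathcal A$ are possible. We fix one and take a union bound at the end.

Put $\Phi(\theta,z,z')=\operatorname{mis}(\mathbf S(\theta,z)g;\theta,z')$. Whenever the first $k$ columns of $z'$ and $z^a$ agree,

$$|\operatorname{mis}(\mathbf r;\theta,z')-\Phi(\theta,z^a,z')|\le\sqrt2\beta\|G\|+\eta\le t/2. \tag{8}$$

The bad events below are expressed through $\Phi$, so they do not depend on the noise. Since $\Phi(\theta,z^a,z^a)\le\beta\|g\|\le t/2$, the true tuple passes (T1).

Moving every coordinate by at most $1/Q$ changes $\mathbf S$ by at most $\beta$ in operator norm. The new value $\tilde\Phi$ of $\Phi$ therefore obeys

$$\tilde\Phi\le2\Phi+t/2. \tag{9}$$

*Step 2: strong slots enter the list.* Suppose that $\|x_{k+1}\|\ge m\Delta^{-4}$. One of the $2D$ real and imaginary parts of the coefficients of $g_{k+1}$ has norm at least $\|g_{k+1}\|/\sqrt{2D}$. Project $g$ onto its direction in $\mathcal H$ and divide by $18t$. By (7), the resulting scalar tuple $\bar g$ has $\|\bar g\|\le1/\beta$ and $\|\bar g_{k+1}\|_\infty\ge e^h$.

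Let $g_*$ be $\bar g_{k+1}$ scaled down to peak modulus $e^h$, attained at $\theta_*$. Put $v=\frac12\log(1+|g_*|^2)$ and $\mu=D\varphi(\cdot-\theta_*)$. Since $\varphi$ is uniformly continuous and $0\le v=O(D)$,

$$\mathbb E\sum_n(1-2N\pi_n)v(\theta_n)\ge2ND\int\big(\sigma'-\varphi(\cdot-\theta_*)\big)v-o(\ell).$$

By Hoeffding's inequality, the sum is within $D^{7/4}$ of its mean except with probability $e^{-\Omega(\sqrt D)}$. Lemma 1 and $v(\theta_*)\ge h=cD\Lambda_\sigma$ then give

$$\sum_n(1-2N\pi_n)v(\theta_n)-N\mathcal E(\mu)\ge Nc^2D^2\Lambda_\sigma-o(\ell)\ge N(1+2\gamma)\ell-o(\ell). \tag{10}$$

Call $\theta$ *typical* if (10) holds and $\theta$ is $2p^{-3}$-separated. As $|v'|\le2\pi De^h\le Q$, a perturbation of size $1/Q$ changes the left side of (10) by only $O(D)$.

Fix a $\phi$ allowed in (T2), and apply Lemma 3 to $1,\alpha(a_1),\dots,\alpha(a_N)$. By genericity, $\tilde Z=(\tilde\theta,\tilde z)$ is uniform. By (9), the inequality $\Phi(\theta,z^a,z^a+\omega\phi)\le8.5t$ implies $\tilde\Phi<18t$ at all nearby points.

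After the same projection and scaling, $\tilde\Phi<18t$ produces a $g'$ as in Lemma 2 for the tuple $\bar g$. Since $\phi_{k+1}\ne0$, we have $\log m_n(g')\ge v(\tilde\theta_n)-1$. Lemmas 2 and 3 and (10) give

$$\Pr_{\theta,\omega}\{\theta\text{ typical},\ \Phi(\theta,z^a,z^a+\omega\phi)\le8.5t\}\le M^{-N(1+2\gamma)+o(1)}.$$

Apply Markov's inequality, sum over the $M^{o(1)}$ choices of $\phi$, and use (8). The probability that $\theta$ is typical and the true tuple can fail (T2) is at most $M^{-N\gamma+o(1)}$. Taking all orderings into account, $\mathcal L$ contains every active slot outside $\mathcal C$ of norm at least $m\Delta^{-4}$.

*Step 3: the list is short.* Let $\langle\mathcal A\rangle$ be the set of slots $b$ such that

$$n\,\alpha(b)=q_0+\sum_jq_j\alpha(a_j)$$

for some integers $n\ne0,q_0,\dots,q_N$ of modulus at most $Q_1$. This set is deterministic, contains $\mathcal A$, and has size $e^{O(D)}$. We claim that $\mathcal L\subseteq\langle\mathcal A\rangle$ with high probability.

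Fix a tuple $a'$ that begins with $\mathcal C$ and has $a'_{k+1}\notin\langle\mathcal A\rangle$. Consider all short relations $(q_0,q,q')$ among $1$, the $\alpha(a_j)$ and the $\alpha(a_j')$. The parts $q'$ do not span the $(k+1)$th unit vector, since otherwise Cramer's rule would put $a'_{k+1}$ in $\langle\mathcal A\rangle$.

Cramer's rule therefore gives an integer $\phi$ orthogonal to all these $q'$, with $\phi_{k+1}\ne0$ and $\|\phi\|_\infty\le Q_1$. The relations $\alpha(a_j')=\alpha(a_j)$ force $\phi_j=0$ for $j\le k$. So $\phi$ is used in (T2). By Lemma 3, the law of the corresponding $\tilde Z=(\tilde\theta,\tilde z,\tilde z')$ is invariant under $\tilde z'\mapsto\tilde z'+\omega\phi$.

If $a'$ passes both tests, then (8) gives

$$\Phi(\theta,z^a,z^{a'})\le1.5t,\qquad \Pr_\omega\{\Phi(\theta,z^a,z^{a'}+\omega\phi)\le7.5t\}\le\delta.$$

Define $\chi(\theta,z,z')=\Pr_\omega\{\Phi(\theta,z,z'+\omega\phi)\le3.5t\}$. By (9), every point within $1/Q$ of such a configuration has $\Phi\le3.5t$ and $\chi\le\delta$. Both $\chi$ and the law of $\tilde Z$ are invariant under the rotations, so

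$$\Pr\{\Phi(\tilde Z)\le3.5t,\ \chi(\tilde Z)\le\delta\}=\mathbb E\big[\chi(\tilde Z)\mathbf 1\{\chi(\tilde Z)\le\delta\}\big]\le\delta.$$

Lemma 3 and a union bound over at most $M^N$ tuples prove the claim, with failure probability $M^{-N\gamma+o(1)}$.

*Step 4: pruning.* For each well conditioned $\mathcal S\subseteq\langle\mathcal A\rangle$ with $|\mathcal S|\le N$, let $F_{\mathcal S}^0$ be the least-squares fit to the noiseless data $\mathbf AF$. These $e^{O(D)}$ functions do not depend on the check delays. By Lemma 5, with probability $1-o(1)$ they all satisfy

$$\|F^0_{\mathcal S}-F\|\le\Delta\max_i\|(F^0_{\mathcal S}-F)(\theta_i')\|. \tag{11}$$

We also have $\|\hat F_{\mathcal S}-F^0_{\mathcal S}\|\le\Delta\eta$.

By Step 2, one competitor in the pruning step consists of $\mathcal C$ and the remaining active slots of norm at least $m\Delta^{-4}$. Its error, and hence its score, is $\lesssim m\Delta^{-3}$. By Step 3 and (11), the winner satisfies $\|\hat F_{\mathcal S}-F\|\lesssim m\Delta^{-2}$, so its error is less than $m/2$.

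Thus every inactive slot has norm less than $m/2$ in $\hat F_{\mathcal S}$, while some active slot outside $\mathcal C$ has norm greater than $m/2$. The appended slot is active.

The failure probabilities sum to $o(1)$. After $N$ rounds $\mathcal C=\mathcal A$, and the error is at most $\Delta\eta\le e^{\epsilon\sqrt\ell}\|w\|$ by (6). ∎

**Remark 1.** *Letting $\epsilon\to0$ slowly in Theorem 2 and combining it with Theorem 1 gives the threshold stated in the abstract. Solving $s^2=\Lambda_\rho$ for $\rho$ gives (1).*

**Remark 2.** *The number of channels has optimal order for the MCS of Section II. Take $g_j\equiv\sqrt{2S}\,v$ with $S\ge1$ and a unit vector $v\in\mathcal H$, and round each output to an integer multiple of $v$. The SNR is at least $S$, and $p_0$ channels give at most $(5N\sqrt S)^{p_0}$ outputs. Finding a random active set with high probability therefore requires $p_0\log(5N\sqrt S)\ge N\ell-O(1)$. At the threshold, this forces $p_0=\Omega(\sqrt\ell)$. So the regime of many rows per band, which [1] uses to lower the rate, is also required for the optimal SNR.*

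## V. Conclusion

For a fixed number of randomly placed real bands, we have found the asymptotically exact trade-off (1) between sampling rate and SNR. The converse covers all non-adaptive pointwise samplers, and a randomly jittered MCS attains the bound.

The result is asymptotic, and we make no claim about its accuracy for small $M$. Three questions remain. The first is whether a fast decoder can reach the threshold. The second is how the threshold changes for unequal bandwidths or growing $N$. The third is the exact threshold for detection alone, since Theorem 1 concerns reconstruction.

## Supplementary: Proofs of the Lemmas

### A. Proof of Lemma 1

Let $\mathcal D$ be the Fourier multiplier $2|\xi|$, on $\mathbb R$ or on $\mathbb T$. It commutes with periodization. The harmonic extension of $s_r$ to the upper half-plane is $\operatorname{Re}\sqrt{r^2-\pi^2\zeta^2}-\pi\operatorname{Im}\zeta$. Taking its normal derivative gives, on $\mathbb R$,

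$$\mathcal Ds_r(\theta)=1-\frac{\pi|\theta|}{\sqrt{\pi^2\theta^2-r^2}}\,\mathbf 1\{\pi|\theta|>r\}.$$

Define $\nu_\tau(\theta)=\tau-\sqrt{(\tau^2-c^2/(\pi\theta)^2)_+}$. Then $\partial_\tau\nu_\tau=\mathcal Ds_{c/\tau}$, so

$$\mathcal D\int_{\tau_1}^{\tau_2}s_{c/\tau}\,d\tau=\nu_{\tau_2}-\nu_{\tau_1}. \tag{12}$$

Also $\nu_\tau(\theta)=\tau\nu_1(\tau\theta)$, $\int\nu_\tau=c$, and $0\le\nu_\tau\le\min\{\tau,c^2/(\tau\pi^2\theta^2)\}$. Hence its periodization satisfies $\tilde\nu_\tau\le\tau+c^2/\tau$, and $\tilde\nu_\tau\to c\delta_0$ weakly as $\tau\to\infty$.

Let $U=\int_{\sigma-1}^\sigma s_{c/\tau}\,d\tau$, which is supported in $(-\frac12,\frac12)$. On $\mathbb R$ we have $\mathcal DU\le1$ everywhere and $\mathcal DU\le0$ off the support. Therefore

$$\varphi=1-\tilde\nu_\sigma+\tilde\nu_{\sigma-1}$$

is a continuous probability density, and $\sigma'-\varphi\ge\tilde\nu_\sigma\ge0$.

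Periodization only lowers $\mathcal DU$ on the support of $U$, and $\int s_r\mathcal Ds_{r'}=\min(r,r')^2/2$. Thus

$$\mathcal E(\varphi)\le\int_{\mathbb R}U\,\mathcal DU=c^2\int_{\sigma-1}^\sigma\frac{\tau-\sigma+1}{\tau^2}\,d\tau=c^2\Big(\Lambda_\sigma-\frac1\sigma\Big). \tag{13}$$

By the Fejér–Riesz theorem, $v=\log|q|$ on the circle, where $q$ has degree less than $D$ and all its zeros $\zeta_i$ lie outside the closed disc. With $\zeta=\mathrm e(\theta)$,

$$\mathcal Dv=2\sum_i\operatorname{Re}\frac{\zeta}{\zeta-\zeta_i}\le D.$$

Pair $v$ with the periodization of (12), taking $\tau_1=\sigma$ and $\tau_2\to\infty$. This gives

$$c\,v(0)-\int v\,\tilde\nu_\sigma\le D\int_\sigma^\infty\frac{c^2}{2\tau^2}\,d\tau=\frac{Dc^2}{2\sigma}.$$

Since $v\ge0$, we get $2D\int(\sigma'-\varphi)v\ge2cD\,v(0)-c^2D^2/\sigma$. Subtracting $D^2$ times (13) proves the lemma. ∎

### B. Proof of Lemma 2

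Sort the tuples $g'$ by their profile $u_n=\lceil\log m_n(g')\rceil$. There are $e^{O(D\log D)}$ profiles. Since $1-2N\pi_n\ge0$, we need only those with $\sum(1-2N\pi_n)u_n\ge W$. Fix one, and take a maximal $1$-separated set $\mathcal N$ of tuples with this profile and norm at most $1/\beta$.

*Size of the net.* Put $f_j=g_j'$ if $\phi_j\ne0$, and $f_j=g_j'-g_j$ otherwise. The open balls of radius $\frac12$ around the net points are disjoint, and on them $|f_j(\theta_n)|\le2\sqrt De^{u_n}$.

For any $D$-subset $I$ of $\{1,\dots,p\}$, evaluation of a scalar polynomial at $(\theta_n)_{n\in I}$ has real Jacobian $\prod_{n\ne n'\in I}|2\sin\pi(\theta_n-\theta_{n'})|$. Let $\kappa(\theta)=-\log|\sin\pi\theta|\ge0$. Comparing volumes,

$$\frac1N\log|\mathcal N|\le2\sum_{n\in I}u_n+\sum_{n\ne n'\in I}\kappa(\theta_n-\theta_{n'})-D^2\log2+O(D\log D).$$

The $\pi_n$ lie in $[0,1]$ and sum to the integer $D$. By [17], there is a random $D$-subset $I$ with $\Pr\{n\in I\}=\pi_n$ and $\Pr\{n,n'\in I\}\le\pi_n\pi_{n'}$ for $n\ne n'$. We average over it.

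For cells at cyclic distance $i\ge4$, the kernel $\kappa$ varies by $O(1/i)$. For closer cells, regularity gives $\kappa(\theta_n-\theta_{n'})=O(\log D)$. Hence $\sum_{n\ne n'}\pi_n\pi_{n'}\kappa(\theta_n-\theta_{n'})\le\mathcal E(\mu)+D^2\log2+O(D\log D)$, and

$$\log|\mathcal N|\le2N\sum_n\pi_nu_n+N\mathcal E(\mu)+O(D\log D). \tag{14}$$

*One net point.* For complex $b,b'$ and a suitable $t_0$, we have $|b+b'\mathrm e(t)|\ge(|b|+|b'|)|\sin\pi(t-t_0)|$. So if $|b|,|b'|\le e^{O(D)}$, then

$$\int_0^1\frac{dt}{1+|b+b'\mathrm e(t)|}\lesssim\frac1{1+|b|+|b'|}. \tag{15}$$

The $n$th residual is $\operatorname{Re}X$, where $X=\sum_j\mathrm e(z_{nj})d_j$ and $d_j=g_j(\theta_n)-g_j'(\theta_n)\mathrm e(\phi_j\omega_n)$. The law of $X$ is invariant under rotation, and $2|\operatorname{Re}(\mathrm e(t)X)|=|\bar X+X\mathrm e(2t)|$.

Apply (15) to this rotation, then to $z_{nj}$, and then to $\omega_n$ if $\phi_j\ne0$. The best choice of $j$ gives $\mathbb E(1+|\operatorname{Re}X|)^{-1}\lesssim e^{-u_n}$.

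If some $g'$ has residual at most $1$, then some net point has all coordinates of its residual at most $1+\sqrt{ND}$. The rows are independent, so for one net point this has probability at most $\exp(-\sum u_n+O(D\log D))$. Multiply by the bound (14) and sum over the profiles. ∎

### C. Proof of Lemma 3

Replace each $\theta_n$ by an independent uniform point of $[0,2)$. The original joint law has density at most $(2p)^p$ with respect to the new one. The Fourier coefficients of a row now vanish except at integer relations among the $\alpha_i$.

Next add to each entry an independent variable whose density is the Fejér kernel of degree $Q$, and call the result $\tilde Z$. Only short relations survive. Each added variable lies in $[-1/Q,1/Q]$ with probability at least $4/\pi^2$, so all of them do with probability $e^{-O(D)}$. This proves both claims. ∎

### D. Proof of Lemma 4

It suffices to consider scalar polynomials. If $\mathcal A$ is not well conditioned, then some $g'$ has $\max_j\|g_j'\|_\infty=\Delta^{1/2}$ and $\|\mathbf S(\theta,z^a)g'\|\le\frac12$. The latter norm stays at most $1$ under perturbations of size $1/Q$.

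Let $\theta$ be regular and let $\|g'_j\|_\infty=\Delta^{1/2}$. We claim that $|g_j'(\theta_n)|>\Delta^{1/4}$ for at least $\sqrt D$ indices $n$. Otherwise, multiply $g_j'$ by $\mathrm e(\theta)-\mathrm e(\theta_n)$ for each such index. The product $q$ has degree $d<D+\sqrt D$ and is at most $2^{\sqrt D}\Delta^{1/4}$ at all nodes. Bernstein's inequality, applied once per factor, gives $\|q\|_\infty\ge(2D)^{-\sqrt D}\Delta^{1/2}$.

By M. Riesz's lemma [18], $|q(\theta)|\ge\|q\|_\infty\cos(\pi d(\theta-\theta_*))$ within distance $1/(2d)$ of a peak $\theta_*$. Some node lies within $p^{-1}+p^{-2}$ of $\theta_*$, and $p\ge2\sigma D$. So $|q|$ is at least a constant times $\|q\|_\infty$ at that node, a contradiction.

Apply Lemma 2 with $g=0$, $\phi=0$ and $\mu\equiv D$. Here $\mathcal E(\mu)=0$ and $1-2N\pi_n\ge1-1/\sigma$, so the claim allows $W=\Omega(D^{3/2})$. Genericity makes $\tilde Z$ uniform in Lemma 3. Including the event that the delays are not separated, the failure probability is at most $o(1)+\exp(-\Omega(D^{3/2})+O(D\log D))$. ∎

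### E. Proof of Lemma 5

We use the Turán–Nazarov inequality [19]. There is an absolute $C_0\ge1$ such that every sum $T$ of $n$ exponentials $\mathrm e(\lambda\theta)$ with real frequencies and complex coefficients satisfies

$$\sup_I|T|\le(C_0|I|/|E|)^{n-1}\sup_E|T|$$

for every interval $I$ and every $E\subseteq I$ of positive measure. By a limit of difference quotients, it also holds with polynomial coefficients, where a coefficient of degree less than $m$ counts as $m$ terms.

Project $F\neq0$ onto the direction of its largest value and rescale, so that $F$ is scalar and $\|F\|_\infty=1$. It is a sum of at most $4N$ terms $\mathrm e(\lambda\theta)q(\theta)$ with $q\in\mathcal P$. On an interval $I$, replace each $q$ by its Taylor polynomial of degree less than $m$ at the center. The total error is at most $r=\sqrt{4ND}\,(9D|I|/m)^m$. Hence

$$\sup_I|F|\le(C_0|I|/|E|)^{4Nm}\big(\sup_E|F|+2r\big). \tag{16}$$

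First take $m=\lceil c_2D\rceil$, with a constant $c_2>0$ so small that $(2C_0)^{4Nm}\le\Delta^{1/4}$. Center $I$ at the peak, with a constant length $c_3<1$ so small that $r\le1/\Delta$. By (16), $|F|>\Delta^{-1/2}$ on at least half of $I$. Since $|F|$ has period $1$, at least $c_3p'/2$ check cells contain such a point.

Now let $I$ be one of these cells. Since $D|I|=O(1)$, some $m=O(D/\log D)$ gives $r\le1/\Delta$. For $E=\{\theta\in I:|F(\theta)|\le1/\Delta\}$, inequality (16) yields

$$|E|/|I|\le C_0\big(3\Delta^{-1/2}\big)^{1/(4Nm)}\le D^{-\Omega(1)}.$$

The check delays are independent and $p'=\Theta(D)$, which proves the lemma. ∎

## References

[1] D. Xiao, J. Wang, and Y. Lin, "Boundary multiple measurement vectors for multi-coset sampler."

[2] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

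[3] M. Mishali and Y. C. Eldar, "Blind multiband signal reconstruction: Compressed sensing for analog signals," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[4] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," in *Proc. ICASSP*, 1996.

[5] Z. Song, J. Yang, H. Zhang, and Y. Gao, "Approaching sub-Nyquist boundary: Optimized compressed spectrum sensing based on multicoset sampler for multiband signal," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[6] D. Xiao and J. Wang, "Sub-Nyquist sampling for reaching theoretical minimal sampling rate boundary," arXiv:2604.24434, 2026.

[7] Y. Jin and B. D. Rao, "Support recovery of sparse signals in the presence of multiple measurement vectors," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[8] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

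[9] M. Bownik and J. T. van Velthoven, "On exponential frames near the critical density," arXiv:2411.19562, 2024.

[10] X. Huang, "A linear programming characterization of the density–stability trade-off for exponential frames," arXiv:2612.22017, 2026.

[11] V. Cevher, M. Kapralov, J. Scarlett, and A. Zandieh, "An adaptive sublinear-time block sparse Fourier transform," in *Proc. STOC*, 2017.

[12] C. L. Dolph, "A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level," *Proc. IRE*, vol. 34, 1946.

[13] P. D. Dragnev and E. B. Saff, "Constrained energy problems with applications to orthogonal polynomials of a discrete variable," *J. Anal. Math.*, vol. 72, 1997.

[14] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, vol. 218, 2008.

[15] E. L. Lehmann and J. P. Romano, *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.

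[16] S. H. Lim, C. Feng, A. Pastore, B. Nazer, and M. Gastpar, "A joint typicality approach to compute–forward," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[17] A. Srinivasan, "Distributions on level-sets with applications to approximation algorithms," in *Proc. FOCS*, 2001.

[18] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[19] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, pp. 663–717, 1994.
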